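\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gw}{\Gamma_{\mathrm{w}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calS}{\mathcal S}
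\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\calY}{\mathcal Y}

\title[Navier-Stokes flows out of rest]{Navier-Stokes flows out of rest at sharp tips of a do-nothing outlet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the three-dimensional Navier-Stokes equations without body force on bounded Lipschitz domains. The velocity is prescribed on one part of the boundary and the normal stress on the remaining part, the outlet. If the outlet has one sufficiently sharp convex conical tip with two planes of symmetry, then every strong solution branches into a continuum of finite-energy weak solutions. In particular, a fluid at rest can start to move with zero input while obeying the exact energy balance. For a tube with a suitable Lipschitz outlet carrying infinitely many such tips, we construct a weak solution with zero data whose kinetic energy tends to infinity in finite time. In the same tube, the energy of strong solutions with zero input admits no bound in terms of their initial energy. The proofs rest on a forward self-similar flow in a slender cone.
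\end{abstract}

\maketitle

\section{Introduction}

This work asks whether the energy-based description of Oseen flows given by {\sc Reis} and {\sc Schaller} \cite{RS} survives the passage to the Navier-Stokes equations. In \cite{RS}, the fluid occupies a Lipschitz domain, and the inputs are the velocity at an inlet and the normal stress at an outlet. The kinetic energy of the linear flow can grow only through the power supplied at this port. We show that the nonlinear flow, with the same port and on certain domains of the same class, can create energy from nothing.

Zero stress at the outlet is known as the {\em do-nothing condition}. It is a standard outflow condition in computations, and it is well known that it leaves the kinetic energy carried in by backflow uncontrolled \cite{HRT}. For this reason, existence and uniqueness results concern sufficiently regular solutions, for small data or short times \cite{HRT,KS,Benes}. Energy estimates for large data have been obtained after modifying the boundary condition \cite{BF,BM}. For the stationary problem, {\sc Lanzend\"orfer} and {\sc Hron} \cite{LH} found multiple solutions, also for trivial data. To our knowledge, two basic questions on the unforced evolution problem with no-slip walls have remained open. Is rest the only finite-energy solution with zero data? Does some a priori bound take the place of the missing energy inequality? In three dimensions and in the class of Lipschitz domains, both answers are negative.

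\begin{enumerate}[(A)]
\item Let the outlet have one sufficiently sharp convex conical tip with two planes of symmetry, such as the apex of a slender circular cone or regular pyramid. Then every strong solution, whatever its inputs and its initial state, is on a short time interval one of a continuum of weak solutions. With zero inputs, there is a solution that starts from rest, is strong for $t>0$, satisfies the energy balance with equality, and has kinetic energy of exact order $\sqrt t$ (Theorem~\ref{thm:A}).
\item The flat outlet of a circular tube can be replaced by a Lipschitz graph of arbitrarily small height such that the following holds with zero inputs. There is a weak solution that starts from rest and whose energy tends to infinity in finite time. Moreover, strong solutions of arbitrarily small initial energy reach arbitrarily large energy in arbitrarily short time (Theorem~\ref{thm:B}).
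\end{enumerate}

The domain in (A) may be convex, and the result excludes passivity for every positive definite storage function that is $L^2$-continuous at rest (Remark~\ref{rem:cons}). The tips are essential to our proofs: we make no claim for smooth outlets, and the required sharpness is not explicit. Note also that (B) does not disprove global existence, since rest is another solution with the same data.

Our solutions are modeled on a forward self-similar flow with zero initial value. Solutions of this kind were found for the semilinear heat equation by {\sc Haraux} and {\sc Weissler} \cite{HW}. For the Navier-Stokes equations in the whole space, self-similarity underlies the non-uniqueness program of \cite{JS}. It was carried out with a singular force in \cite{ABC}, and a computer-assisted proof with singular initial data is given in \cite{HWY}. The non-unique solutions of \cite{BV,CDP} are constructed outside the Leray-Hopf class. In the whole space or between no-slip walls, weak-strong uniqueness rules out (A) for solutions obeying the energy inequality, so the present mechanism belongs to the open boundary. We obtain the self-similar flow from a thin-domain limit, in the spirit of \cite{RaSe}. It is transplanted to bounded domains by an inner-outer gluing, an idea that was used for no-slip domains in \cite{ABC2}.

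The rest of this section introduces the model. Section~\ref{sec:formal} explains the mechanism by a formal computation in a slender cone. Section~\ref{sec:stokes} collects the linear tools. In Section~\ref{sec:main} we construct the self-similar flow and prove the two theorems.

The spatial variable is $\xi=(\xi',z)\in\R^2\times\R$, and a dot denotes the time derivative. We write $(\cdot,\cdot)$ for the inner product in $L^2$ and $\|\cdot\|_r$ for the norm in $L^r$. A further index, as in $\|\cdot\|_{r,Q}$, restricts the integration to the set $Q$. We abbreviate
\[
B(u,v)=(u\cdot\nabla)v,\qquad \calN_uv=B(u,v)+B(v,u).
\]

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with outward normal $\mathrm n$. Up to a null set, its boundary is the disjoint union of relatively open sets $\Gin$, $\Gw$ and $\Gout$. In units in which density and viscosity equal one, the system reads
\begin{equation}\label{eq:NS}
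\begin{gathered}
\dot v+B(v,v)=\div\sigma(v,P),\qquad \div v=0\quad\text{in }\Omega,\\
v=u_v\ \text{ on }\Gin,\qquad v=0\ \text{ on }\Gw,\qquad \sigma(v,P)\mathrm n=u_\sigma\ \text{ on }\Gout,
\end{gathered}
\end{equation}
where $\sigma(v,P)=\nabla v+\kappa\nabla v^\top-PI$ and $\kappa\in\{0,1\}$. The value $\kappa=1$ gives the physical stress, and $\kappa=0$ gives the condition of \cite{HRT}. Both occur in \cite{RS}, and all our results hold for both. Set
\[
V=\{\varphi\in H^1(\Omega;\R^3)\mid \div\varphi=0,\ \varphi=0\text{ on }\Gin\cup\Gw\},\qquad
a(v,\varphi)=(\nabla v+\kappa\nabla v^\top,\nabla\varphi).
\]
A {\em weak solution} on $[0,T]$ is a divergence-free field $v\in C([0,T];L^2)\cap L^2(0,T;H^1)$ that has the prescribed traces on $\Gin\cup\Gw$ and satisfies
\[
\ddt(v,\varphi)+a(v,\varphi)+(B(v,v),\varphi)=\langle u_\sigma,\varphi|_{\Gout}\rangle\qquad\forall\,\varphi\in V
\]
in the sense of distributions in time. It is {\em strong} if also $v\in L^\infty(0,T;H^1)$. The Hamiltonian is the kinetic energy $\calH(v)=\frac12\|v\|_2^2$.

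\section{Formal derivation: Flow through a slender cone}\label{sec:formal}

For zero inputs, testing \eqref{eq:NS} with $v$ gives the energy balance
\begin{equation}\label{eq:balance}
\calH(v(t_1))-\calH(v(t_0))=-\int_{t_0}^{t_1}a(v,v)\dd t-\frac12\int_{t_0}^{t_1}\!\int_{\Gout}|v|^2\,v\cdot\mathrm n\dd S\dd t .
\end{equation}
The last term has no counterpart in \cite{RS}, where the convection field is tangential. We examine it near the tip of an outlet as in Figure~\ref{fig:tube}.

\begin{figure}[h]
\begin{tikzpicture}[scale=0.9]
\draw (0,0) -- (3,0) -- (9,0.8) -- (3,1.6) -- (0,1.6);
\draw (0,0.8) ellipse (0.25 and 0.8);
\draw[dashed] (3,0.8) ellipse (0.25 and 0.8);
\draw[->] (7.6,0.8) -- (6.2,0.8);
\draw[->] (9.0,1.05) -- (8.0,0.98);
\draw[->] (9.0,0.55) -- (8.0,0.62);
\node at (-0.7,0.8) {$\Gin$};
\node at (1.5,1.9) {$\Gw$};
\node at (5.5,1.65) {$\Gout$};
\end{tikzpicture}
\caption{A tube with a conical outlet. Fluid enters near the tip.}\label{fig:tube}
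\end{figure}

Place the tip at the origin, and let $z$ increase into the fluid. In a slender cone with a stress-free surface, the axial velocity should be almost constant on each cross-section. For a scalar function $\phi=\phi(z)$, we therefore consider the divergence-free field
\begin{equation}\label{eq:sharp}
\phi^\sharp(\xi)=\big(-\tfrac12\phi'(z)\,\xi',\ \phi(z)\big).
\end{equation}
Up to terms of the order of the opening angle, $\phi^\sharp=\phi e_3$ and $\nabla\phi^\sharp=\phi'E$, where $E=\operatorname{diag}(-\frac12,-\frac12,1)$. Every divergence-free field $v$ satisfies
\begin{equation}\label{eq:trouton}
(\nabla v+\kappa\nabla v^\top):E=\nu\,\partial_zv_3,\qquad \nu:=\tfrac32(1+\kappa).
\end{equation}
For $\kappa=1$, this is Trouton's classical extensional viscosity. The area of the cross-section is proportional to $z^2$, so the weak formulation reduces to
\begin{equation}\label{eq:burgers}
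\dot\phi+\phi\phi'=\nu\big(\phi''+\tfrac2z\phi'\big),\qquad z>0.
\end{equation}
The power balance of this equation is
\[
\frac{\mathrm d}{\mathrm dt}\,\frac12\int_0^\infty\phi^2z^2\dd z=-\nu\int_0^\infty(\phi')^2z^2\dd z+\frac23\int_0^\infty\phi^3z\dd z .
\]
Hence a flow directed away from the tip draws energy through the boundary. We will see that \eqref{eq:burgers} has a solution $t^{-1/2}W(z/\sqrt t)$ with $W$ positive and rapidly decaying. Its energy is a multiple of $\sqrt t$ and thus vanishes at $t=0$.

In a tip of height $\ell$, such a flow can last for a time of order $\ell^2$ and produce an energy of order $\ell$. The tip only takes up an area of order $\ell^2$ on the outlet. Many small tips should therefore produce an unlimited amount of energy.

\section{Stokes flows with a stress-free boundary}\label{sec:stokes}

We use the following four known results.
\begin{enumerate}[(F1)]
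\item {\em Korn's inequality} \cite{KO}. Let $Q$ be bounded, open and convex, let $\varphi\in H^1(Q;\R^3)$, and let $S$ be the mean of the skew-symmetric part of $\nabla\varphi$. Then $\|\nabla\varphi-S\|_2\le C\|\nabla\varphi+\nabla\varphi^\top\|_2$, where $C$ only depends on a bound for the ratio of diameter and inradius of $Q$.
\item {\em The Dirichlet problem} \cite[Chap.~3]{Gris}. On such a set $Q$, the solution $\theta\in H^1_0(Q)$ of $\Delta\theta=g\in L^2(Q)$ lies in $H^2(Q)$, and $\|\nabla^2\theta\|_2\le\|g\|_2$.
\item {\em Bogovski\u\i's operator} \cite{GHH}. On a bounded Lipschitz domain $Q$, there is a bounded linear map $\calB_Q:L^2(Q)\to H_0^1(Q;\R^3)$ with $\div\calB_Qg=g$ whenever $\int_Qg=0$, and $\|\calB_Qg\|_2\le C\|g\|_{H^1(Q)^*}$.
\item {\em Wiener's lemma} \cite{BP}, see also \cite{BG}. Let $X$ be a complex Banach space and $k\in L^1(\R;L(X))$. If $I+\int_\R e^{-\mathrm i\lambda s}k(s)\dd s$ is invertible for all $\lambda\in\R$, then $I+k*$ has an inverse $I+l*$ with $l\in L^1(\R;L(X))$.
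\end{enumerate}

Let $O$ be either a domain $\Omega$ as above or an open convex cone with $\Gout=\partial O$. Define $V=V(O)$ and $a$ as before, and put $q(\varphi)=a(\varphi,\varphi)+\frac14\|\varphi\|_2^2$. The inequalities of Korn and Sobolev give
\begin{equation}\label{eq:M}
\|\varphi\|_6+\|\nabla\varphi\|_2\le M\,q(\varphi)^{1/2}\qquad\forall\,\varphi\in H^1(O;\R^3).
\end{equation}
For a bounded domain, $M$ only depends on its Lipschitz character. For a cone, one applies (F1) to larger and larger truncations, on which the means $S$ tend to zero. The inequality persists, with the same $M$, if $O$ is dilated by a factor larger than one. On a cone, dilation shows that $q(\varphi)$ may be replaced by $a(\varphi,\varphi)$.

Let $H$ be the closure of $V$ in $L^2$, and let $A\ge0$ be the self-adjoint operator in $H$ associated with $a$. For $F\in L^2(0,1;V^*)+L^1(0,1;H)$, the function
\[
(\calS F)(t)=\int_0^te^{-(t-s)A}F(s)\dd s
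\]
is the unique solution in $C([0,1];H)\cap L^2(0,1;V)$ of $\dot w+Aw=F$, $w(0)=0$. The spectral theorem, interpolation between $L^2$ and $L^6$, and duality show for $0<t\le1$ that
\begin{equation}\label{eq:semigroup}
t^{1/2}\|e^{-tA}\|_{H\to V}+t^{1/2}\|e^{-tA}\|_{V^*\to H}+t^{1/4}\|e^{-tA}\|_{H\to L^3}+t^{3/4}\|e^{-tA}\|_{L^{3/2}\to V}\le C.
\end{equation}
We work with the parabolically scaled norms
\[
|\varphi|_t=\big(\|\nabla\varphi\|_2^2+t^{-1}\|\varphi\|_2^2\big)^{1/2},\qquad 0<t\le1,
\]
their local versions $|\varphi|_{t,Q}$, and the dual norms $|F|^*_t$ on $V^*$. Given $p\in(4,\infty)$, let $\calY$ be the space of all $F:(0,1)\to V^*$ for which $\|F\|_\calY=\big\||F(t)|_t^*\big\|_{L^p(0,1)}$ is finite.

\begin{lem}\label{lem:maxreg}
There is a constant $C$, depending only on $M$ and $p$, such that
\[
\big\||\calS F(t)|_t\big\|_{L^p(0,1)}+\sup_{0<t\le1}\Big(\|\calS F(t)\|_3+t^{1/p-1/2}\|\calS F(t)\|_2\Big)\le C\|F\|_\calY .
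\]
\end{lem}

\begin{proof}
Let $g(t)=|F(t)|_t^*$ and $y(t)=(A+1/t)^{-1}F(t)$, so that $|y(t)|_t\le Cg(t)$. Then $F=F_1+F_2$ with $F_1=Ay$ and $F_2=y/t$, and we have $\|F_1\|_{V^*}+t^{1/2}\|F_2\|_2\le Cg$. The operator $A\calS$ is bounded on $L^p(0,1;H)$, with a bound depending only on $p$ \cite{deSimon}. Applied to $(1+A)^{-1/2}F_1$, this bounds $\calS F_1$ in $L^p(0,1;V)$. Further, \eqref{eq:semigroup} gives
\[
t^{-1/2}\|\calS F(t)\|_2+t^{-1/4}\|\calS F(t)\|_3+\|\nabla\calS F_2(t)\|_2\le C\int_0^1(1-s)^{-3/4}s^{-1/2}g(ts)\dd s .
\]
By Minkowski's inequality, the right-hand side is bounded in $L^p(0,1)$ by $C\|g\|_{L^p}$. By H\"older's inequality and $p>4$, it is at most $Ct^{-1/p}\|g\|_{L^p}$.
\end{proof}

\section{Flows out of rest}\label{sec:main}

\subsection{Assumptions on the domain}\label{sec:domain}

Let $D\subset\R^2$ be bounded, open and convex, and symmetric with respect to two different lines through the origin. Examples are discs, ellipses, rectangles and regular polygons. For $0<\eps\le1$, we consider the cone
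\[
K=K_\eps=\{(\xi',z)\mid z>0,\ \xi'\in\eps zD\}
\]
and its parts $K^R=K\cap\{z<R\}$ and $Z_R=K\cap\{R<z<2R\}$. The cone is invariant under two reflections of $\R^3$. We call a field $v$ {\em symmetric} if $v\circ J=Jv$ for both of these reflections $J$.

\begin{defn}[Tip]
The domain $\Omega$ has a {\em tip of type $K$ and height $\ell$} if, after a rigid motion, $K^\ell\subset\Omega$ and $\partial K\cap\{z<\ell\}\subset\Gout$.
\end{defn}

No symmetry or convexity is required of $\Omega$ away from the tip.

\subsection{The one-dimensional profile}

Let $\calV$ be the space of functions $g$ on $(0,\infty)$ with $\int(g^2+(g')^2)z^2\dd z<\infty$. It contains $C_c^\infty([0,\infty))$ as a dense subspace.

\begin{lem}\label{lem:ode}
The equation
\begin{equation}\label{eq:ode}
\nu\big(W''+\tfrac2zW'\big)+\tfrac12(zW)'=WW'
\end{equation}
has a positive solution $W\in C^2([0,\infty))$ such that $W$, $W'$ and $W''$ decay exponentially. The only solution $g\in\calV$ of the linearized equation
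\begin{equation}\label{eq:odelin}
\calL g:=\nu\big(g''+\tfrac2zg'\big)+\tfrac12(zg)'-(Wg)'=0
\end{equation}
is $g=0$.
\end{lem}

\begin{proof}
By the substitution $W\mapsto\sqrt\nu\,W(\cdot/\sqrt\nu)$, we may assume $\nu=1$. For $\alpha>0$, let $W$ be the solution with $W(0)=\alpha$ and $W'(0)=0$. It is obtained by contraction from $z^2W'=\int_0^zs^2(WW'-\frac12(sW)')\dd s$, and it depends continuously on $\alpha$. Put
\[
\varrho=z^2\exp\Big(\tfrac{z^2}4-\int_0^zW\Big),\qquad y=zW,\qquad r=-W'/W.
\]
As long as $W>0$, we have
\begin{equation}\label{eq:three}
(\varrho W')'=-\tfrac12\varrho W,\qquad (e^{z^2/4}y')'=e^{z^2/4}zWW',\qquad r'=r^2-\big(\tfrac2z+\tfrac z2-W\big)r+\tfrac12 .
\end{equation}
In particular, $W'<0$, and $e^{z^2/4}y'$ is strictly decreasing. Either $W$ is global and positive, or it reaches a simple zero. The set $\mathcal A$ of those $\alpha$ for which the latter happens is open.

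{\em Step~1:} We show that $\mathcal A$ contains no $\alpha<\frac12$. For such $\alpha$, we have $r'\le\frac32-2+\alpha<0$ wherever $r=1$. Thus $r<1$ throughout, and $W$ has no zero.

{\em Step~2:} We show that $\mathcal A$ contains all large $\alpha$. Let $\alpha>1$ and $\alpha\notin\mathcal A$. If $z\le1$ and $y'(z)<0$, then $0<y(z+1)\le y(z)+e^{-3/4}y'(z)$. Hence $y'\ge-3y$ on $(0,1]$, and so $r(1)\le4$. Next, $|W'|'\le\alpha|W'|+\frac\alpha2$ gives $|W'|\le\frac12e^{\alpha z}$. At $z=\alpha^{-1}\log\alpha$, it follows that $W\ge\alpha-\frac12$ and $y\ge\frac12\log\alpha$. Therefore $W(1)=y(1)\ge\frac12e^{-3}\log\alpha$. On $[\frac12,1]$, we have $r\geq0$ and $r'\ge(W(1)-5)r+\frac12$. For large $\alpha$, this contradicts $r(1)\le4$.

{\em Step~3:} We take $\alpha=\inf\mathcal A\notin\mathcal A$ and prove decay. Choose $z_0$ such that $z^2/18>(\alpha+1)z/3+\frac12$ for $z\ge z_0$. For all initial values up to $\alpha+1$, the region $\{z\ge z_0,\ r<z/3\}$ is then forward invariant. If our solution entered it, so would all nearby solutions, and they would remain positive. This contradicts the choice of $\alpha$. Hence $r\ge z/3$ for $z\ge z_0$, and $W=O(e^{-z^2/6})$.

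Call a function {\em rapid} if it is $O(z^me^{-z^2/6})$ at infinity for some $m$. The first equation in \eqref{eq:three} shows that $W'$ is bounded. The second then shows that $y'$ and $y''$ are rapid. So $W$, $W'$ and $W''$ are rapid.

{\em Step~4:} Suppose that $0\neq g\in\calV$ and $\calL g=0$. The function $\tilde y=zg$ satisfies
\[
(e^{z^2/4}\tilde y')'=e^{z^2/4}z(Wg)'.
\]
Hence $\tilde y\in C^1([0,\infty))$, and $\tilde y'$ is rapid. From $g\in\calV$ we get $\tilde y(0)=\tilde y(\infty)=0$. So $g$ and $g'$ are rapid, $g$ is bounded, and $z^2g'\to0$ as $z\to0$.

We compare $g$ with $W$ and with $h=(zW)'$. These satisfy
\[
\calL W=-WW'>0,\qquad \calL h=-h .
\]
The second identity follows by differentiating the solution $t^{-1/2}W(z/\sqrt t)$ of \eqref{eq:burgers} with respect to $t$. By \eqref{eq:three}, $h$ has at most one zero. For $f\in\{W,h\}$, the Wronskian $[g,f]=\varrho(g'f-gf')$ vanishes at $0$ and at $\infty$, and $[g,f]'=-\varrho\,g\,\calL f$. The choice $f=W$ shows that $g$ changes sign. Thus there is a maximal interval $(z_1,z_2)\subset(0,\infty)$ without zeros of $g$ on which $h$ has no zero either. After changing signs, both functions are positive there. Then $[g,h]$ is strictly increasing on this interval, whereas $[g,h](z_1)\ge0\ge[g,h](z_2)$. This is a contradiction.
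\end{proof}

\subsection{The self-similar flow in the cone}

\begin{prop}[Self-similar flow out of rest]\label{prop:profile}
There is $\eps_0=\eps_0(D,\kappa)>0$ such that, for $0<\eps<\eps_0$, there exists $U\in V(K_\eps)\setminus\{0\}$ for which
\[
u_*(t,\xi)=t^{-1/2}\,U(\xi/\sqrt t)
\]
satisfies $u_*=-\calS B(u_*,u_*)$ on $K_\eps$.
\end{prop}

\begin{proof}
In this proof, all integrals over $K_\eps$ are divided by $\eps^2|D|$. Functions of $z$ are then integrated against $z^2\dd z$. The pull-back $v\mapsto v(\eps\xi',z)$ to $K_1$ preserves all $L^r$-norms and does not increase $\|\nabla v\|_2$. Weak convergence as $\eps\to0$ refers to the pull-backs.

{\em Step~1:} We derive an equation for $U$. For $F\in L^{4/3}(K;\R^3)$, put $F_t=t^{-3/2}F(\cdot/\sqrt t)$. Since $\|F_t\|_{4/3}=t^{-3/8}\|F\|_{4/3}$, this force lies in $L^2(0,1;V^*)$. By uniqueness and scaling, its image under $\calS$ has the form $t^{-1/2}v(\cdot/\sqrt t)$ with $v=:\calG F\in V$. The weak formulation and the energy identity of the Stokes equation become
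\begin{equation}\label{eq:G}
a(v,\varphi)+\big(v,\varphi+\tfrac12(\xi\cdot\nabla)\varphi\big)=(F,\varphi),\qquad q(v)=(F,v),
\end{equation}
where $\varphi\in V$ has bounded support. We have to solve $U+\calG B(U,U)=0$. Both $\calG$ and $B$ preserve symmetry. We work in the space $V_{\mathrm s}$ of symmetric elements of $V$, with the norm $q^{1/2}$.

{\em Step~2:} We show that \eqref{eq:M} holds on $V_{\mathrm s}$ uniformly in $\eps$. Cut $K$ along the planes $z=(1+\eps)^j$, $j\in\mathbb Z$. The pieces are convex, with a uniformly bounded ratio of diameter and inradius. For a symmetric field, the matrix $S$ from (F1) on such a piece commutes with both reflections. Being skew-symmetric, it annihilates both normals, and so $S=0$. Summation over the pieces gives a uniform Korn inequality. The uniform Sobolev inequality follows by pull-back. Consequently, $\calG$ is uniformly bounded on symmetric fields in $L^{4/3}$, and so is $B:V_{\mathrm s}\times V_{\mathrm s}\to L^{4/3}$.

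{\em Step~3:} We identify the limit of $\calG$. Let $\eps\to0$ along a sequence. Let $F^\eps$ be symmetric with $F^\eps\rightharpoonup f(z)e_3$ in $L^{4/3}$, and assume that $\|F^\eps\|_{4/3,\{z>R\}}\to0$ as $R\to\infty$, uniformly in $\eps$. We claim that $v_\eps=\calG F^\eps$ converges weakly to $ge_3$, where $g\in\calV$ is the unique solution of
\begin{equation}\label{eq:limit}
\int\Big(\nu g'\phi'+g\big(\phi+\tfrac z2\phi'\big)\Big)z^2\dd z=\int f\phi\,z^2\dd z\qquad\forall\,\phi\in C_c^\infty([0,\infty)),
\end{equation}
and that
\begin{equation}\label{eq:qlimit}
q(v_\eps)\to q_0(g):=\int\big(\nu(g')^2+\tfrac14g^2\big)z^2\dd z .
\end{equation}
Indeed, the pull-backs are bounded in $H^1(K_1)$, and their $\xi'$-derivatives are $O(\eps)$ in $L^2$. A subsequence converges weakly in $H^1$, and strongly in $L^4$ on bounded sets, to a symmetric field that depends only on $z$. Such a field has the form $ge_3$ with $g\in\calV$. Inserting $\varphi=\phi^\sharp$ from \eqref{eq:sharp} into \eqref{eq:G} and using \eqref{eq:trouton}, we obtain \eqref{eq:limit}.

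Now test \eqref{eq:limit} with $\chi(z/R)g$, where $\chi$ is a cut-off function equal to one near zero, and let $R\to\infty$. This gives $q_0(g)=\int fg\,z^2\dd z$ for every solution $g\in\calV$, and hence uniqueness. Finally, $q(v_\eps)=(F^\eps,v_\eps)\to\int fg\,z^2\dd z$ by the local strong convergence and the assumption on the tails.

{\em Step~4:} We show that $W^\sharp\in V_{\mathrm s}$ is an approximate solution. By Lemma~\ref{lem:ode}, the differences $W^\sharp-We_3$ and $\nabla W^\sharp-W'E$ are $O(\eps)$ in every $L^r$. Step~3 thus applies to $F^\eps=-B(W^\sharp,W^\sharp)$ with $f=-WW'$, and \eqref{eq:ode} gives $g=W$. Expanding the quadratic form and using \eqref{eq:trouton} and \eqref{eq:qlimit}, we find
\[
q\big(W^\sharp+\calG B(W^\sharp,W^\sharp)\big)=q(W^\sharp-v_\eps)\to q_0(W)-2q_0(W)+q_0(W)=0 .
\]

{\em Step~5:} We show that $L_\eps=I+\calG\calN_{W^\sharp}$ has a uniformly bounded inverse on $V_{\mathrm s}$ for small $\eps$. For $u,v\in V$, we have
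\begin{equation}\label{eq:tight}
\|\calN_uv\|_{4/3,\{z>R\}}\le C\big(\|u\|_{4,\{z>R\}}+\|\nabla u\|_{2,\{z>R\}}\big)\|v\|_{H^1}.
\end{equation}
Since $L^{4/3}(K^R)$ maps compactly into $V^*$, the operator $\calN_u:V\to V^*$ is compact. By \eqref{eq:G}, $\|\calG F\|_V\le C\|F\|_{V^*}$. So $L_\eps$ is Fredholm of index zero, and a uniform lower bound suffices.

Suppose that $q(v_\eps)=1$ and $q(L_\eps v_\eps)\to0$ along a sequence $\eps\to0$. As in Step~3, a subsequence converges weakly to some $ge_3$. Then $\calN_{W^\sharp}v_\eps\rightharpoonup(Wg)'e_3$, with uniformly small tails by \eqref{eq:tight}. Step~3 shows that $g$ solves \eqref{eq:odelin}, so $g=0$. Now \eqref{eq:qlimit} gives $q(\calG\calN_{W^\sharp}v_\eps)\to0$. Hence $q(v_\eps)\to0$, a contradiction.

{\em Step~6:} With $U=W^\sharp+v$, the equation reads
\[
v=-L_\eps^{-1}\big(W^\sharp+\calG B(W^\sharp,W^\sharp)+\calG B(v,v)\big).
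\]
By Steps~2, 4 and 5, the contraction principle provides a solution for small $\eps$, with $q(v)\to0$. Thus $q(U)\to q_0(W)>0$, and $U\ne0$.
\end{proof}

From now on, $\eps\in(0,\eps_0)$ and $U$ are fixed, and constants may depend on them. Integrals are no longer normalized, and fields need not be symmetric. On each of the sets $K$, $K^R$ and $Z_R$, uniformly in $R\ge1$ and $t\le1$, the inequalities of Sobolev and H\"older give
\begin{equation}\label{eq:local}
\|\varphi\|_6\le C|\varphi|_t,\qquad\|\varphi\|_3\le Ct^{1/4}|\varphi|_t,\qquad\|B(u,v)\|_{6/5}\le Ct^{1/4}|u|_t\,|v|_t .
\end{equation}
Since $|u_*(t)|_t=t^{-1/4}\|U\|_{H^1}$, we have in particular $\|\calN_{u_*(t)}v\|_{6/5}\le C|v|_t$.

\subsection{Pressure, cut-off and linearization}

Convexity of the cone provides a square integrable pressure.

\begin{lem}\label{lem:pressure}
Let $h\in L^2(0,1;L^{6/5}(K;\R^3))$ and $\psi=\calS h$. Then there is a function $P$ with $\|P(t)\|_2\le C(\|\nabla\psi(t)\|_2+\|h(t)\|_{6/5})$ and
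\begin{equation}\label{eq:pressure}
\ddt(\psi,\varphi)+a(\psi,\varphi)=(h,\varphi)+(P,\div\varphi)\qquad\forall\,\varphi\in H^1(K;\R^3).
\end{equation}
For $h=-B(u_*,u_*)$, it has the form $t^{-1}\Pi(\cdot/\sqrt t)$ with $\Pi\in L^2(K)$.
\end{lem}

\begin{proof}
Let $\theta_R\in H_0^1(K^R)$ solve $\Delta\theta_R=\div\varphi$. Then $\|\nabla\theta_R\|_2\le\|\varphi\|_2$, and $\|\nabla^2\theta_R\|_2\le\|\div\varphi\|_2$ by (F2). Any weak limit $\varphi_1$ of $\nabla\theta_R$ as $R\to\infty$ is orthogonal to $H$ and satisfies $\varphi-\varphi_1\in V$ and $\|\nabla\varphi_1\|_2\le\|\div\varphi\|_2$. In particular, $\varphi_1$ is the orthogonal projection of $\varphi$ onto $H^\perp$. It follows that
\[
\ddt(\psi,\varphi)+a(\psi,\varphi)-(h,\varphi)=a(\psi,\varphi_1)-(h,\varphi_1).
\]
As $\|\varphi_1\|_6\le C\|\nabla\varphi_1\|_2$, the right-hand side is bounded by $C(\|\nabla\psi\|_2+\|h\|_{6/5})\|\div\varphi\|_2$. Let $P(t)$ be its Riesz representative in the closure of $\div H^1(K;\R^3)$. This construction commutes with scaling, which gives the last assertion.
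\end{proof}

\begin{lem}\label{lem:decay}
The quantity
\[
\omega(R)=\Big(\int_{K\cap\{z>R\}}\Pi^2+z|U|^2+z|\nabla U|^2\dd\xi\Big)^{1/2}
\]
is finite, and hence tends to zero as $R\to\infty$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:pressure}, the first identity in \eqref{eq:G} holds with $v=U$ and $F=-B(U,U)$ for all $\varphi\in H^1$ of bounded support, once $(\Pi,\div\varphi)$ is added on the right. Let $\eta^2=\min\{1+z,L\}$ with $L>1$. We test with $\chi(z/R)\eta^2U$, where $\chi$ is a cut-off function, and integrate by parts using $\xi\cdot\mathrm n=0$ on $\partial K$. As $R\to\infty$, we obtain
\[
a(U,\eta^2U)+\tfrac14\int_K(\eta^2+\xi\cdot\nabla\eta^2)|U|^2\dd\xi=(\Pi,U\cdot\nabla\eta^2)-(B(U,U),\eta^2U).
\]
Here $\xi\cdot\nabla\eta^2\ge0$, the gradients of $\eta$ and $\eta^2$ are bounded by one, and $a(U,\eta^2U)\ge a(\eta U,\eta U)-2\|U\|_2^2$. We split the last integral at $z=R_0$ and use \eqref{eq:M}. This yields
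\[
q(\eta U)\le C(R_0)+C\|U\|_{3,\{z>R_0\}}\big(q(\eta U)+1\big)
\]
with constants independent of $L$. Choose $R_0$ large and let $L\to\infty$.
\end{proof}

By scaling, we conclude for $R\ge1$ and $t\le1$ that
\begin{equation}\label{eq:tail}
|u_*(t)|_{t,Z_R}\le R^{-1/2}\omega(R),\qquad\|t^{-1}\Pi(\cdot/\sqrt t)\|_{2,Z_R}\le t^{-1/4}\omega(R).
\end{equation}
We now fix a smooth function $\chi:\R\to[0,1]$ that equals one on $(-\infty,\frac43]$ and zero on $[\frac53,\infty)$, and we put $\chi_R(\xi)=\chi(z/R)$.

\begin{lem}\label{lem:cut}
Let $O$ have a tip of type $K$ and height $2R\ge2$. There is a linear map $\calT:V(K)\to V(O)$, uniformly bounded in $L^2$, such that $\calT\psi=\psi$ on $K^R$, $\calT\psi=0$ outside $K^{2R}$, and $|\calT\psi|_{t,Z_R}\le C|\psi|_{t,Z_R}$. If $h$, $\psi$ and $P$ are as in Lemma~\ref{lem:pressure}, then $(\ddt+A)\calT\psi=\chi_Rh+e$ on $O$, where
\begin{equation}\label{eq:e}
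|\langle e,\varphi\rangle|\le CR^{-1}t^{1/2}\big(|\psi|_{t,Z_R}+\|P\|_{2,Z_R}+\|h\|_{6/5,Z_R}\big)|\varphi|_{t,Z_R}\qquad\forall\,\varphi\in V(O).
\end{equation}
The constants do not depend on $R$ or $O$.
\end{lem}

\begin{proof}
Let $Q$ be a circular cylinder between the planes $z=1$ and $z=2$ that contains $Z_1$ and is not contained in $\overline K$. Choose $\vartheta\in C_c^\infty(Q\setminus\overline K)$ with integral one. For $g\in L^2(Z_1)$, extended by zero, restrict $\calB_Q(g-\vartheta\int g)$ to $Z_1$. By (F3) and dilation, we obtain a right inverse $\calB$ of the divergence on $Z_R$ whose values vanish at $z=R$ and $z=2R$. It satisfies
\[
\|\nabla\calB g\|_2\le C\|g\|_2,\qquad\|\calB g\|_2\le C\sup\big\{(g,\theta)\mid\|\nabla\theta\|_2+R^{-1}\|\theta\|_2\le1\big\}.
\]
Here and in the rest of this proof, norms are taken on $Z_R$.

Put $b=\calB(\nabla\chi_R\cdot\psi)$ and $\calT\psi=\chi_R\psi-b$. Then $\|b\|_2+R\|\nabla b\|_2\le C\|\psi\|_2$, which gives the stated properties of $\calT$. Testing \eqref{eq:pressure} with $\theta\nabla\chi_R$ shows that
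\[
\|\dot b\|_2\le CR^{-1}\big(\|\nabla\psi\|_2+\|P\|_2+\|h\|_{6/5}\big).
\]
Testing it with $\chi_R\varphi$ shows that
\[
\langle e,\varphi\rangle=a(\chi_R\psi,\varphi)-a(\psi,\chi_R\varphi)+(P,\nabla\chi_R\cdot\varphi)-(\dot b,\varphi)-a(b,\varphi).
\]
The first difference is at most $CR^{-1}(\|\psi\|_2\|\nabla\varphi\|_2+\|\nabla\psi\|_2\|\varphi\|_2)$ in modulus. Now \eqref{eq:e} follows from $\|\cdot\|_2\le t^{1/2}|\cdot|_t$.
\end{proof}

The linearization at $u_*$ has a critical singularity at $t=0$, so Gronwall's lemma does not apply. We can nevertheless solve it, without any stability property of $u_*$, by choosing the exponent $p$ suitably.

\begin{lem}\label{lem:inner}
There are $p\in(8,\infty)$ and $C>0$ with the following property. For every $N\in\mathbb N$ and all $g_1,\dots,g_N\in L^p(0,1;L^{6/5}(K;\R^3))$, there are solutions of $\psi_n=\calS(g_n-\calN_{u_*}\psi_n)$ on $K$, depending linearly on $g_n$, such that
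\[
\Big\|\Big(\sum_n|\psi_n(t)|_t^2\Big)^{1/2}\Big\|_{L^p(0,1)}\le C\Big\|\Big(\sum_n\|g_n(t)\|_{6/5}^2\Big)^{1/2}\Big\|_{L^p(0,1)}.
\]
\end{lem}

\begin{proof}
Let $\gamma=\frac14-\frac1p$ and write $\psi(t)=t^{\gamma-1/2}\Psi(\log t)(\cdot/\sqrt t)$. Then $|\psi(t)|_t=t^{-1/p}\|\Psi(\log t)\|_{H^1}$. So the norm on the left is the norm of $(\Psi_n)$ in $L^p(-\infty,0;V^N)$, where $V^N$ is the Hilbert sum. Let $\Psi_n^0$ correspond to $\calS g_n$, and extend it by zero to $\R$. The proof of Lemma~\ref{lem:maxreg} applies to the direct sum of $N$ copies of $A$. It bounds $(\Psi_n^0)$ by the right-hand side, independently of $N$.

By scaling, the equation becomes $\Psi_n+(e^{-\gamma\,\cdot}k)*\Psi_n=\Psi_n^0$ on $(-\infty,0)$. Here $k(s)=0$ for $s\le0$ and
\[
k(s)v=\lambda\,e^{-(1-\lambda)A}(\calN_Uv)_\lambda,\qquad\lambda=e^{-s},\quad s>0,
\]
with $F_\lambda=\lambda^{-3/2}F(\cdot/\sqrt\lambda)$ as before. Since $\calN_U:V\to V^*$ is compact, $k(s)$ is compact on $V$ and norm continuous in $s>0$. The last estimate in \eqref{eq:semigroup} gives $\|k(s)\|\le C\lambda^{1/2}(1-\lambda)^{-3/4}$, so $k\in L^1(\R;L(V))$.

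After complexification, the Laplace transform $\hat k(\zeta)$ is compact and holomorphic for $\operatorname{Re}\zeta>0$, and it tends to zero as $\operatorname{Re}\zeta\to\infty$. By the analytic Fredholm theorem, $I+\hat k(\zeta)$ is invertible outside a countable set. Choose $\gamma\in(\frac18,\frac14)$ such that the line $\operatorname{Re}\zeta=\gamma$ avoids this set. By (F4), the equation is solved on all of $\R$ by $\Psi_n=\Psi_n^0+l*\Psi_n^0$ with $l\in L^1(\R;L(V))$. Young's inequality in $L^p(\R;V^N)$ completes the proof.
\end{proof}

This exponent $p$ is used from now on.

\subsection{Non-uniqueness and unbounded energy}

We transplant $u_*$ to many tips at once, on top of a given flow.

\begin{prop}[Gluing]\label{prop:glue}
For every $M$, there are $\delta\in(0,1)$ and $C_0>0$ with the following property. Let $\Omega$ satisfy \eqref{eq:M} and have $N$ disjoint tips of type $K$ and height $2\ell$. Let $0<\tau\le1$ and $R=\ell/\sqrt\tau$. Let $\bar v$ be a strong solution on $[0,\tau]$ with $\|\bar v(t)\|_{H^1}\le\beta$, and assume that
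\begin{equation}\label{eq:small}
R^{-1}+N^{1/2}R^{-1}\omega(R)+N^{1/3}\tau^{1/4}\beta\le\delta .
\end{equation}
Then there is a weak solution $\bar v+w$ on $[0,\tau]$, with the same inputs and initial state, such that
\begin{equation}\label{eq:w}
\|w(t)\|_3+t^{1/4}\|w(t)\|_{H^1}\le C_0N,\qquad\|w(t)-w_*(t)\|_2\le t^{1/4}(t/\tau)^{1/8}.
\end{equation}
Here $w_*$ vanishes outside the tips. In the coordinates of each tip, $w_*=u_*$ on $K^\ell$ and $\|w_*(t)\|_{2,Z_\ell}\le C_0\|u_*(t)\|_{2,Z_\ell}$.
\end{prop}

\begin{proof}
The scaling $v\mapsto\sqrt\tau\,v(\tau t,\sqrt\tau\xi)$ preserves the form of the equations and leaves $u_*$ unchanged. It leads to the time interval $(0,1)$ and the domain $O=\tau^{-1/2}\Omega$, which satisfies \eqref{eq:M} and has tips $O_1,\dots,O_N$ of height $2R$. The rescaled background flow satisfies
\begin{equation}\label{eq:bg}
\|\bar v(t)\|_6+\|\nabla\bar v(t)\|_2\le C\delta N^{-1/3}.
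\end{equation}
Constants in this proof only depend on $K$, $U$, $p$ and $M$. Since the tips are disjoint, bounds of the form $|\langle F_n,\varphi\rangle|\le c_n|\varphi|_{t,O_n}$ imply
\begin{equation}\label{eq:sum}
\Big|\sum_nF_n\Big|_t^*\le\Big(\sum_nc_n^2\Big)^{1/2}.
\end{equation}
Let $\calT_n$ be the cut-off operator of the $n$th tip, and put $w_*=\sum_n\calT_nu_*$. We look for $w=w_*+\calS F$ with $F\in\calY$. The equation $\dot w+Aw+B(w,w)+\calN_{\bar v}w=0$ then reads
\begin{equation}\label{eq:fix}
\calM F=-G_0-B(\calS F,\calS F),
\end{equation}
where
\[
\calM=I+\calN_{w_*+\bar v}\,\calS,\qquad G_0=\dot w_*+Aw_*+B(w_*,w_*)+\calN_{\bar v}w_* .
\]

{\em Step~1:} We show that $\|G_0\|_\calY\le C\delta$. By Lemma~\ref{lem:cut}, the $n$th tip contributes
\[
e-\chi_RB(u_*,u_*)+B(\calT_nu_*,\calT_nu_*)+\calN_{\bar v}\calT_nu_*
\]
to $G_0$. The two middle terms cancel on $K^R$. By \eqref{eq:local}, \eqref{eq:tail} and \eqref{eq:e}, the first three terms together admit the constant $c_n=CR^{-1}\omega(R)$. For the last one, we have
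\[
|(\calN_{\bar v}\calT_nu_*,\varphi)|\le Ct^{-1/4}\beta_n\|\varphi\|_{3,O_n}\le C\beta_n|\varphi|_{t,O_n},\qquad\beta_n=\|\bar v\|_{6,O_n}+\|\nabla\bar v\|_{2,O_n}.
\]
H\"older's inequality and \eqref{eq:bg} give $\sum_n\beta_n^2\le C\delta^2$. The claim follows from \eqref{eq:sum} and \eqref{eq:small}.

{\em Step~2:} We show that $\calM$ has a right inverse of norm at most $C$ if $\delta$ is small. By \eqref{eq:local}, \eqref{eq:bg} and \eqref{eq:sum}, we have $|\calN_{w_*}\varphi|_t^*\le C|\varphi|_t$ and $|\calN_{\bar v}\varphi|_t^*\le C\delta|\varphi|_t$. So Lemma~\ref{lem:maxreg} shows that $\calM$ is bounded on $\calY$.

Given $G\in\calY$, let $y=\calS G$. In the coordinates of the $n$th tip, put $g_n=-\calN_{u_*}y$ on $K^R$ and $g_n=0$ on the rest of $K$. Then $\sum_n\|g_n\|_{6/5}^2\le C|y|_t^2$. Let $\psi_n$ be given by Lemma~\ref{lem:inner}, put $h_n=g_n-\calN_{u_*}\psi_n$, and let $P_n$ and $e_n$ be the corresponding pressure and cut-off error. The sequences $(|\psi_n|_t)$, $(\|h_n\|_{6/5})$ and $(\|P_n\|_2)$ are bounded in $L^p(0,1;\ell^2)$ by $C\|G\|_\calY$. Hence
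\[
F=G+\sum_n(\chi_Rh_n+e_n)
\]
depends linearly on $G$ and satisfies $\|F\|_\calY\le C\|G\|_\calY$. Further, $\|\sum_ne_n\|_\calY\le CR^{-1}\|G\|_\calY$. By Lemma~\ref{lem:cut}, $\calS F=y+\sum_n\calT_n\psi_n$, and thus
\[
\calM F-G=\calN_{\bar v}\calS F+\sum_ne_n+\sum_n\Big(\chi_Rh_n+\calN_{\calT_nu_*}(y+\calT_n\psi_n)\Big).
\]
The $n$th bracket vanishes on $K^R$ by the definition of $h_n$. On $Z_R$ we have $g_n=0$, so each of its terms contains a factor $u_*$ or $\calT_nu_*$. By \eqref{eq:local} and \eqref{eq:tail}, its norm in $L^{6/5}$ is at most $CR^{-1/2}(|y|_{t,O_n}+|\psi_n|_t)$. Altogether,
\[
\|\calM F-G\|_\calY\le C\delta^{1/2}\|G\|_\calY,
\]
and a Neumann series provides the right inverse.

{\em Step~3:} We solve \eqref{eq:fix}. By Lemma~\ref{lem:maxreg} and $\|B(u,v)\|_{6/5}\le\|u\|_3\|\nabla v\|_2$, the bilinear map $(F,\tilde F)\mapsto B(\calS F,\calS\tilde F)$ is bounded on $\calY$. For small $\delta$, the contraction principle gives a solution with $\|F\|_\calY\le C\delta$. Lemma~\ref{lem:maxreg} yields $\|w(t)\|_3\le CN$ and
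\[
\|w(t)-w_*(t)\|_2\le C\delta\,t^{1/2-1/p}\le t^{3/8}.
\]
It also gives $\|w(s)\|_{H^1}\le CN^{1/2}s^{-1/4}+m(s)$ with $\|m\|_{L^p(0,1)}\le C$. Since $w=-\calS(B(w,w)+\calN_{\bar v}w)$ and $p>8$, we obtain from \eqref{eq:semigroup} that
\[
\|w(t)\|_{H^1}\le C\int_0^t(t-s)^{-3/4}\big(Ns^{-1/2}+m(s)^2\big)\dd s\le CNt^{-1/4}.
\]
Undoing the scaling proves \eqref{eq:w}.
\end{proof}

We are now able to prove the two main results.

\begin{thm}[Branching of strong solutions]\label{thm:A}
Let $\kappa\in\{0,1\}$, let $D$ be as in Section~\ref{sec:domain}, and let $0<\eps<\eps_0(D,\kappa)$. Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with a tip of type $K_\eps$, and let $\bar v$ be a strong solution of \eqref{eq:NS} on $[0,T]$. Then there is $\tau\in(0,T]$ such that the following holds. For every $t_0\in[0,\tau)$, there is a weak solution $v$ on $[0,\tau]$ with the same inputs that coincides with $\bar v$ on $[0,t_0]$ and satisfies
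\[
\sup_{t_0<t\le\tau}\Big(\|v(t)\|_3+(t-t_0)^{1/4}\|v(t)\|_{H^1}\Big)<\infty,\qquad
\lim_{t\searrow t_0}\frac{\calH(v(t)-\bar v(t))}{\sqrt{t-t_0}}=\tfrac12\|U\|_2^2>0 .
\]
In particular, there is a continuum of weak solutions with zero inputs and zero initial state. They satisfy the energy balance \eqref{eq:balance} on every subinterval of $[0,\tau]$.
\end{thm}

\begin{proof}
For $N=1$ and fixed $\ell$ and $\beta$, condition \eqref{eq:small} holds for all sufficiently small $\tau\le T/2$. Apply Proposition~\ref{prop:glue} on $[t_0,t_0+\tau]$ and extend $w$ by zero to earlier times. The bound and the limit follow from \eqref{eq:w} and $\|u_*(t)\|_{2,K^\ell}=t^{1/4}\|U\|_{2,K^{\ell/\sqrt t}}$, since the contribution of $Z_\ell$ is $o(t^{1/4})$. By the limit, different times $t_0$ give different solutions.

For $\bar v=0$, we have $v\in L^2(0,\tau;V)\cap L^\infty(0,\tau;L^3)$. Thus $B(v,v)\in L^2(0,\tau;L^{6/5})$ and $\dot v\in L^2(0,\tau;V^*)$. Hence $v$ is an admissible test function, which gives \eqref{eq:balance}.
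\end{proof}

For the second result, let $L>0$, and let $f\ge0$ be a Lipschitz function with compact support in the open unit disc. Consider the tube
\[
\Omega_f=\{\xi\in\R^3\mid|\xi'|<1,\ 0<z<L+f(\xi')\},
\]
whose bottom is $\Gin$, whose side wall is $\Gw$, and whose top is $\Gout$.

\begin{thm}[Unbounded energy from rest]\label{thm:B}
Let $\kappa\in\{0,1\}$ and $L,\eta>0$. There is such a function $f$ with $f\le\eta$ for which \eqref{eq:NS} on $\Omega_f$, with $u_v=0$ and $u_\sigma=0$, has the following properties.
\begin{enumerate}[(a)]
\item For every $T>0$, there is a field $v$ that is a weak solution satisfying \eqref{eq:balance} on every compact subinterval of $[0,T)$, such that
\[
v(0)=0,\qquad\lim_{t\nearrow T}\calH(v(t))=\infty .
\]
\item For every $m\in\mathbb N$, there is a strong solution $v$ on an interval $[0,T_m]$ with $T_m\le1/m$, $\calH(v(0))\le1/m$ and $\calH(v(T_m))\ge m$.
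\end{enumerate}
\end{thm}

\begin{proof}
Let $D$ be the unit disc, and fix $\eps<\eps_0$. The domains $\Omega_f$ with $0\le f\le\eta$, $|\nabla f|\le1/\eps$ and $f=0$ for $|\xi'|\ge\frac12$ have a common Lipschitz character. So they satisfy \eqref{eq:M} with a common $M$. Let $\delta$ and $C_0$ be the corresponding constants from Proposition~\ref{prop:glue}.

{\em Step~1:} We construct the outlet. Choose disjoint closed squares $Q_1,Q_2,\dots$ in $\{|\xi'|<\frac12\}$, with side lengths $d_j\le\eta$. For a square number $N_j$, put
\[
\ell_j=\frac{d_j}{8\sqrt{N_j}},\qquad\tau_j=\frac{j^2}{N_j^2},\qquad R_j=\frac{\ell_j}{\sqrt{\tau_j}}=\frac{d_j\sqrt{N_j}}{8j},\qquad\beta_j=\sum_{i<j}C_0N_i(\tau_i/2)^{-1/4}.
\]
With these values, the left-hand side of \eqref{eq:small} equals
\[
R_j^{-1}+8j\,d_j^{-1}\omega(R_j)+\sqrt j\,N_j^{-1/6}\beta_j .
\]
By Lemma~\ref{lem:decay}, it tends to zero as $N_j\to\infty$ with $N_1,\dots,N_{j-1}$ fixed. We choose the $N_j$ successively such that \eqref{eq:small} holds, $\tau_1\le1$, and $\tau_{j+1}\le\tau_j/2$.

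Divide $Q_j$ into $N_j$ equal squares. On such a square with center $c$, let $f(\xi')=\max\{0,2\ell_j-|\xi'-c|/\eps\}$, and let $f=0$ outside all $Q_j$. Then $f$ belongs to the above class. Over $Q_j$, the domain $\Omega_f$ has $N_j$ disjoint tips of type $K_\eps$ and height $2\ell_j$. We call their union $G_j$.

{\em Step~2:} We prove (a). Choose $j_0$ with $\tau_{j_0}\le T$, and let $t_j=T-\tau_j$ for $j\ge j_0$. We define $w_j$ recursively by applying Proposition~\ref{prop:glue} on $[t_j,T]$ to the tips in $G_j$, with the background flow $\bar v=\sum_{j_0\le i<j}w_i$. This is admissible: on $[t_j,T]$ we have $t-t_i\ge\tau_i/2$ for $i<j$, so that $\|\bar v(t)\|_{H^1}\le\beta_j$ by \eqref{eq:w}. We extend $w_j$ by zero to $[0,t_j]$.

The sum $v=\sum_{j\ge j_0}w_j$ is finite on every compact subinterval of $[0,T)$. There it is a weak solution that is bounded in $L^3$, so it satisfies \eqref{eq:balance} as in the proof of Theorem~\ref{thm:A}. For $j\ne i$, the principal part $w_*$ of $w_j$ vanishes on $G_i$. For $T-\tau_i/2\le t<T$, the second estimate in \eqref{eq:w} therefore gives
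\[
\|v(t)\|_{2,G_i}\ge\sqrt{N_i}\,(\tau_i/2)^{1/4}\|U\|_{2,K^{R_i}}-\sum_j\tau_j^{1/4}
=2^{-1/4}\sqrt i\,\|U\|_{2,K^{R_i}}-\sum_j\tau_j^{1/4}.
\]
The series converges, and we may take the $N_i$ so large that $R_i\to\infty$. Thus the right-hand side tends to infinity with $i$, which proves (a).

{\em Step~3:} We prove (b). Apply Proposition~\ref{prop:glue} on $[0,\tau_j]$ to the tips in $G_j$, with $\bar v=0$. The resulting solution satisfies $\|w(\tau_j)\|_2\ge\sqrt j\,\|U\|_{2,K^{R_j}}-1$. It is strong on $[s,\tau_j]$ for every $s>0$, and $\|w(s)\|_2\to0$ as $s\to0$. Choose $j$ large and then $s$ small, and put $v=w(s+\cdot)$.
\end{proof}

\begin{rem}\label{rem:cons}
Let $\Omega$ be as in Theorem~\ref{thm:A}.
\begin{enumerate}[(a)]
\item Passivity cannot be restored by another Hamiltonian. Let $\mathcal E:V\to[0,\infty)$ be positive away from zero, with $\mathcal E(v)\to0$ as $\|v\|_2\to0$. Let $v$ be the flow out of rest with $t_0=0$, and choose $t_1$ with $v(t_1)\ne0$. Then $\mathcal E(v(s))<\mathcal E(v(t_1))$ for small $s>0$, although $v$ is a strong solution with zero inputs on $[s,t_1]$. The same solutions show that rest is not Lyapunov stable in the energy norm.
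\item The regularity in Theorem~\ref{thm:A} is optimal. The solutions lie in $L^r(0,\tau;H^1)$ for all $r<4$, whereas uniqueness holds in $L^4(0,\tau;H^1)$. Indeed, the difference $w$ of two solutions $v_1,v_2$ in this class satisfies
\[
\ddt\|w\|_2^2\le C\big(1+\|v_1\|_{H^1}^4+\|v_2\|_{H^1}^4\big)\|w\|_2^2 .
\]
\item If the port variable $\sigma\mathrm n$ is replaced by $\sigma\mathrm n-\frac12(v\cdot\mathrm n)v$, the last term in \eqref{eq:balance} disappears. Rest is then the only solution with zero data that satisfies the energy balance, on every Lipschitz domain.
\end{enumerate}
\end{rem}

\section{Conclusion}

Velocity and normal stress form a passive port for Oseen flows with tangential convection field. For the three-dimensional Navier-Stokes equations, a single sharp, convex and symmetric tip on the outlet destroys both passivity and uniqueness in the energy class, already at rest. With infinitely many suitably arranged tips, no bound on the energy in terms of the initial energy remains. A nonlinear port-Hamiltonian theory on general Lipschitz domains therefore has to account for the convective energy flux at the port. Our arguments leave open whether a fluid can leave rest at a smooth outlet, and whether an unforced strong solution can blow up in the presence of no-slip walls.

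\begin{thebibliography}{99}

\bibitem{ABC} D.~Albritton, E.~Bru\'e, and M.~Colombo. Non-uniqueness of Leray solutions of the forced Navier-Stokes equations. {\em Ann. of Math.}, 196:415--455, 2022.

\bibitem{ABC2} D.~Albritton, E.~Bru\'e, and M.~Colombo. Gluing non-unique Navier-Stokes solutions. {\em Ann. PDE}, 9, 2023.

\bibitem{BG} M.~Beceanu and M.~Goldberg. Schr\"odinger dispersive estimates for a scaling-critical class of potentials. {\em Comm. Math. Phys.}, 314:471--481, 2012.

\bibitem{Benes} M.~Bene\v s. Mixed initial-boundary value problem for the three-dimensional Navier-Stokes equations in polyhedral domains. arXiv:1102.2584, 2011.

\bibitem{BP} S.~Bochner and R.~S. Phillips. Absolutely convergent Fourier expansions for non-commutative normed rings. {\em Ann. of Math.}, 43:409--418, 1942.

\bibitem{BM} M.~Braack and P.~B. Mucha. Directional do-nothing condition for the Navier-Stokes equations. {\em J. Comput. Math.}, 32:507--521, 2014.

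\bibitem{BF} C.-H. Bruneau and P.~Fabrie. New efficient boundary conditions for incompressible Navier-Stokes equations: a well-posedness result. {\em RAIRO Mod\'el. Math. Anal. Num\'er.}, 30:815--840, 1996.

\bibitem{BV} T.~Buckmaster and V.~Vicol. Nonuniqueness of weak solutions to the Navier-Stokes equation. {\em Ann. of Math.}, 189:101--144, 2019.

\bibitem{CDP} A.~Cheskidov, M.~Dai, and S.~Palasek. Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier-Stokes equations. Preprint, 2025.

\bibitem{deSimon} L.~de~Simon. Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. {\em Rend. Sem. Mat. Univ. Padova}, 34:205--223, 1964.

\bibitem{GHH} M.~Gei{\ss}ert, H.~Heck, and M.~Hieber. On the equation $\operatorname{div}u=g$ and Bogovski\u\i's operator in Sobolev spaces of negative order. In {\em Partial Differential Equations and Functional Analysis}, Oper. Theory Adv. Appl. 168, pages 113--121. Birkh\"auser, 2006.

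\bibitem{Gris} P.~Grisvard. {\em Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{HW} A.~Haraux and F.~B. Weissler. Non-uniqueness for a semilinear initial value problem. {\em Indiana Univ. Math. J.}, 31:167--189, 1982.

\bibitem{HRT} J.~G. Heywood, R.~Rannacher, and S.~Turek. Artificial boundaries and flux and pressure conditions for the incompressible Navier-Stokes equations. {\em Internat. J. Numer. Methods Fluids}, 22:325--352, 1996.

\bibitem{HWY} T.~Hou, Y.~Wang, and C.~Yang. Nonuniqueness of Leray-Hopf solutions to the unforced incompressible 3D Navier-Stokes equation. Preprint, 2025.

\bibitem{JS} H.~Jia and V.~\v Sver\'ak. Are the incompressible 3d Navier-Stokes equations locally ill-posed in the natural energy space? {\em J. Funct. Anal.}, 268:3734--3766, 2015.

\bibitem{KO} V.~A. Kondrat'ev and O.~A. Oleinik. Boundary-value problems for the system of elasticity theory in unbounded domains. Korn's inequalities. {\em Russian Math. Surveys}, 43(5):65--119, 1988.

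\bibitem{KS} P.~Ku\v cera and Z.~Skal\'ak. Local solutions to the Navier-Stokes equations with mixed boundary conditions. {\em Acta Appl. Math.}, 54:275--288, 1998.

\bibitem{LH} M.~Lanzend\"orfer and J.~Hron. On multiple solutions to the steady flow of incompressible fluids subject to do-nothing or constant traction boundary conditions on artificial boundaries. {\em J. Math. Fluid Mech.}, 22, 2020. arXiv:1904.04898.

\bibitem{RaSe} G.~Raugel and G.~R. Sell. Navier-Stokes equations on thin 3D domains. I. Global attractors and global regularity of solutions. {\em J. Amer. Math. Soc.}, 6:503--568, 1993.

\bibitem{RS} T.~Reis and M.~Schaller. Port-Hamiltonian formulation of Oseen flows. arXiv preprint, 2023.

\end{thebibliography}

\end{document}
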